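# Optimal and Near-Optimal Value-of-Information Scheduling in Feedback Control over Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugo Abara and Hirche introduced a distributed value of information (dVoI) for LQG loops that share a line of $L$ hops with priced transmissions. They showed that it does at least as well as transmitting at every step, and left the optimal policy open. We take as benchmark the optimum over all causal policies in which each loop uses only its own information. For lossless links with constant delays, we determine this optimum: the network is equivalent to one link with the summed price. For such links, a closed-form rule that accumulates the dVoI over time is within a factor of two of the optimum, while the original index has no constant bound. We then allow independent erasures, assuming link acknowledgments and a sensor that knows the past inputs. A local closed-form policy is within a factor $12(K+1)$ of the optimum, where $K\le L$ is at most logarithmic in a ratio of link prices. For identical hops the factor is at most $12(2+\log_2L)$. None of these factors depends on the plants, their dimensions, the horizon or the number of loops.

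**Index Terms:** Value of information, multi-hop networks, event-triggered control, packet erasures, approximation guarantees.

## I. Introduction

When feedback loops share a network, each transmission has a price, and a scheduler must decide which measurements are worth it. In a multi-hop network this decision is made again at every relay, with older and less complete information. The decisions also interact with the controller, which can draw conclusions from the absence of a packet.

Ugo Abara and Hirche [1] formulated this problem for $N$ linear-quadratic-Gaussian (LQG) loops and $L$ lossless hops. Their main theorem [1, Theorem 3] assumes unit delays and scheduling policies that are independent of the control law. It lets each hop transmit when a quadratic form of its local mismatch exceeds its own price, and asserts that this outperforms transmitting at every step. The theorem does not bound the distance from the optimum, and [1, Remark 3] leaves the optimal policy open. In this article we answer both questions for lossless links, and we obtain guarantees against the optimum for lossy links.

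### A. Related Work

For one link and a scalar source, symmetric threshold policies are optimal [2], [3], also with packet drops [4]. Certainty equivalence under event triggering is treated in [5] and, for scalar plants with delay, in [6]. Soleymani et al. state that a symmetric trigger with a linear predictor is globally optimal on one link in any dimension [7], and on one delayed lossy link [8]. We do not use these two statements. Our benchmark allows the controller to correct its prediction during silence.

Among tractable rules, the delay-dependent index of [9] is compared with periodic and age-based policies, and [10] allocates a shared channel by auction. For multi-hop networks, Gupta et al. [11] identified the optimal use of erasure links when transmissions are free. Their solution, which forwards the freshest estimate, is the baseline from which we measure cost. Sampling and network resources are optimized jointly in [12], and version age is optimized under a rate constraint at the source in [13]. We know of no earlier solution of the problem in [1], and of no approximation ratio for it with lossy links.

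Several ingredients come from elsewhere. Triggering on an accumulated error is known as integral sampling [14]. Transmitting when the accumulated waiting cost reaches the price is the 2-competitive acknowledgment rule of Dooly, Goldman and Scott [15]. Message aggregation on chains and trees is studied in [16]–[18], and we take the geometric grouping of hops from that literature. There, links are reliable and waiting costs add over messages. Here, innovations can cancel, silence carries information and packets are lost. We handle these effects with Anderson's inequality [19] and a sign-reversal argument.

### B. Contributions

All comparisons are with causal policies that use only the information of their own loop. These policies may be randomized, may depend on the inputs, and may put arbitrary data in a packet.

i. For lossless links with arbitrary constant delays, a cut-set argument reduces the network exactly to one link, under both prices and rate constraints. This gives a globally optimal policy for the priced problem (Theorem 1).

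ii. For lossless links, a closed-form accumulated dVoI is within a factor of two of the optimal priced cost. It also retains the guarantee of [1] (Theorem 2).

iii. For independent erasures, with link acknowledgments and past inputs known at the sensor, a local closed-form policy has a logarithmic ratio for the priced problem. A variant in which each hop knows only its own price has ratio at most $4(L+1)$ (Theorem 3).

iv. The ratio of the original dVoI policy is unbounded in the horizon and in $L$, already for scalar plants (Proposition 1).

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\nu_{0:k}=(\nu_0,\dots,\nu_k)$. The last is empty for $k<0$.

## II. Preliminaries

### A. System Model

Each of the $N$ loops has a plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. The vectors $x_0,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Omega_0$, $\Sigma_w$ and $\Sigma_v\succ0$. No stability assumption is made. Loops may differ, and we show the loop index $i$ only when summing over loops.

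### B. Network Model

Nodes $1,\dots,L$ are schedulers, node $1$ is at the sensor, and node $L+1$ is the controller. Hop $j$ joins node $j$ to node $j+1$ and has integer delay $d[j]\ge1$. For a horizon $T$, put
$$D[j]=\sum_{l<j}d[l],\qquad D=D[L+1],\qquad H=T-D\ge1 .$$
*Slot $k$* at node $j$ means time $k+D[j]$. A packet that never waits thus crosses all hops in the same slot.

We set $\delta_k[j]=1$ if node $j$ attempts a transmission in slot $k$, and $\delta_k[j]=0$ otherwise. The attempt succeeds if the link state $\omega_k[j]\in\{0,1\}$ equals $1$. Link states are independent of one another and of the plant noise, with $\mathbb P(\omega_k[j]=1)=p[j]>0$. The receiver cannot distinguish a failed attempt from silence. A *delivery* is a successful attempt, together with its slot and content. The network is *lossless*, as in [1], if all $p[j]=1$.

## III. Information Structure

At time $\tau$, each node may use:

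- the packets of its loop that it has received;
- the inputs $u_{0:\tau-1}$;
- the states of all links at times before $\tau$;
- a common random variable $U$, independent of everything else.

Node $1$ may also use $y_{0:\tau}$. A policy is *admissible* if its attempts, packet contents and inputs are measurable functions of this information. This class contains the one in [1]. The policies that we construct use much less information (Section VIII).

## IV. Problem Statement

### A. Control Performance

The cost of a loop is
$$J=\mathbb E\Big[\|x_T\|_{Q_T}^2+\sum_{k=0}^{T-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\Big],\qquad Q,Q_T\succeq0,\quad R\succ0 .$$
Let $J_{\min}$ be its infimum over admissible policies. We call $\Delta=J-J_{\min}$ the *excess cost*.

### B. Communication Constraints

Let $r[j]$ be the expected number of attempts of a loop on hop $j$. Hop $j$ has either a budget $\bar r[j]$ or a price $\lambda[j]\ge0$. We put $\Lambda=\sum_j\lambda[j]$ and assume $\Lambda>0$.

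### C. Global Optimization Problem

**Problem 1.** Minimize $\sum_i\Delta^i$ subject to $\sum_ir^i[j]\le\bar r[j]$ for all $j$.

**Problem 2.** For each loop, minimize $\mathcal C=\Delta+\sum_j\lambda[j]r[j]$.

Up to a constant, Problem 2 is the Lagrangian problem treated in [1, Theorem 3]. We denote its infimum by $\mathcal C^\star$. A ratio bound for $\mathcal C$ implies the same bound for $J+\sum_j\lambda[j]r[j]$, and for sums over loops.

## V. Network Estimators

### A. First Estimator

Write $x_k=x_k^0+x_k^u$, where $x_k^u=\sum_{t<k}A^{k-1-t}Bu_t$, and let $y_k^0=y_k-Cx_k^u$. The processes $x^0$ and $y^0$ do not depend on the policy. Their Kalman estimate $\xi_k=\mathbb E[x_k^0\mid y^0_{0:k}]$ satisfies
$$\xi_k=A\xi_{k-1}+\zeta_k,\qquad \xi_{-1}=0 .$$
Here $\zeta_k$ is a linear function of the innovation $\nu_k=y_k^0-CA\xi_{k-1}$. The $\nu_k$ are independent centered Gaussian vectors, and $\nu_{0:k}$ carries the same information as $y^0_{0:k}$. For $-1\le s\le k$, put
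$$z_{s,k}=\xi_k-A^{k-s}\xi_s=\sum_{t=s+1}^kA^{k-t}\zeta_t .$$

### B. Information Along the Chain

For node $m$ and slot $k$, set $b_m(m,k)=k$. For $l=m-1,\dots,1$, let $b_l(m,k)$ be the last slot in $[0,b_{l+1}(m,k)]$ in which link $l$ is on, or $-1$ if there is none. These slots trace the freshest possible route to node $m$. They are nondecreasing in $k$, and
$$b_1(m,k)=b_1\big(l,b_l(m,k)\big).$$
We abbreviate $\beta_l(t)=b_l(L+1,t)$. In a lossless network, $b_l(m,k)=k$ for $k\ge0$.

**Lemma 1.** Under any admissible policy, the information of node $m$ in slot $k$ is a function of each of the following collections:

(a) $U$, $\omega$ and $\nu_{0:b_1(m,k)}$;

(b) for any $l<m$: $U$, $\omega$ and the deliveries over hop $l$ in slots $0,\dots,b_l(m,k)$;

(c) $U$, $\nu$ and the link states at times before $k+D[m]$.

*Proof.* We use induction on time. The packets received by node $m>1$ were sent in slots at most $b_{m-1}(m,k)$. They are determined by $\omega$ and the information of node $m-1$ in those slots. Packets from negative slots depend only on $(U,\omega)$, by the induction hypothesis.

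The past inputs were chosen by node $L+1$ in slots $t<k$, and $\beta_l(t)\le b_l(m,k)$ for $l\le m$. The measurements at node $1$ are determined by $\nu_{0:k}$ and the past inputs. Applying the induction hypothesis to each item gives (a) and (b). The same induction gives (c), because every delay is at least one. ∎

By (c), $\delta_k[j]$ is independent of $\omega_k[j]$. The expected number of deliveries over hop $j$ is therefore $p[j]r[j]$.

### C. Excess Cost

Let $\Pi_T=Q_T$ and
$$M_k=R+B^\top\Pi_{k+1}B,\qquad F_k=M_k^{-1}B^\top\Pi_{k+1}A,$$
$$\Gamma_k=F_k^\top M_kF_k,\qquad \Pi_k=Q+A^\top\Pi_{k+1}A-\Gamma_k .$$
For $0\le t<H$, define
$$P_t=M_{t+D}^{1/2}F_{t+D}A^D,\qquad a_t=-M_{t+D}^{1/2}\big(u_{t+D}+F_{t+D}x^u_{t+D}\big).$$
The controller knows $x^u_{t+D}$, so choosing $u_{t+D}$ is the same as choosing $a_t$.

**Lemma 2.** Every admissible policy satisfies
$$\Delta\ge\sum_{t=0}^{H-1}\mathbb E\,e_t,\qquad e_t=\big\|P_tA^{t-\beta_1(t)}\xi_{\beta_1(t)}-a_t\big\|^2, \tag{1}$$
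with equality if $u_0=\dots=u_{D-1}=0$.

*Proof.* Completion of squares gives $J=\mathrm{const}+\sum_{\tau<T}\mathbb E\|u_\tau+F_\tau x_\tau\|_{M_\tau}^2$. Let $\beta=\beta_1(\tau-D)$, which is $-1$ for $\tau<D$. Then
$$u_\tau+F_\tau x_\tau=\big[u_\tau+F_\tau x_\tau^u+F_\tau A^{\tau-\beta}\xi_\beta\big]+F_\tau\big[x_\tau^0-A^{\tau-\beta}\xi_\beta\big].$$
Condition on $(U,\omega)$. The first bracket is a function of $\nu_{0:\beta}$ by Lemma 1(a). The second is centered, independent of $\nu_{0:\beta}$, and unaffected by the policy. Hence
$$J=\mathrm{const}'+\sum_{\tau<D}\mathbb E\|u_\tau+F_\tau x^u_\tau\|_{M_\tau}^2+\sum_{t<H}\mathbb E\,e_t .$$
The first sum vanishes when the first $D$ inputs are zero. If every node always sends its freshest estimate, the controller holds $\xi_{\beta_1(t)}$ and can make $e_t=0$. Thus $\mathrm{const}'=J_{\min}$. ∎

All policies constructed below set the first $D$ inputs to zero and transmit only in slots $0,\dots,H-1$.

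## VI. Optimal Policy for Lossless Links

Let $\mathcal F_k=\sigma(U,\nu_{0:k})$. A *single-link scheme* is a sequence $(\delta_k,a_k)_{0\le k<H}$ with two properties:

- $\delta_k\in\{0,1\}$ is $\mathcal F_k$-measurable.
- There are $\mathcal F_s$-measurable vectors $\alpha_{s,k}$ such that $a_k=\alpha_{s,k}$ whenever $s$ is the last slot up to $k$ with $\delta_s=1$. If there is no such slot, $s=-1$.

Its *distortion* is $\sum_k\mathbb E\|P_k\xi_k-a_k\|^2$ and its *rate* is $\sum_k\mathbb E\delta_k$. Let $\phi(\rho)$ be the infimum of the distortion at rate at most $\rho$.

As in the single-link literature [2], [3], we describe the receiver by the trajectory that it follows during silence. Put $V_{H-1}=0$. For $s=H-2,\dots,-1$, and offsets $c=(c_{s+1},\dots,c_{H-1})$ with entries in $\mathbb R^{n_u}\cup\{\infty\}$, define $\Psi_H^c=0$ and
$$\Psi_k^c(z)=\min\Big\{\Lambda+V_k,\ \|P_kz-c_k\|^2+\mathbb E\,\Psi_{k+1}^c(Az+\zeta_{k+1})\Big\},\qquad s<k<H, \tag{2}$$
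$$V_s=\min_c\mathbb E\,\Psi^c_{s+1}(\zeta_{s+1}). \tag{3}$$
An infinite offset makes the second term in (2) infinite.

**Theorem 1 (Reduction to One Link).** Suppose that the network is lossless.

(i) For every admissible policy and every hop $j$, some single-link scheme has distortion at most $\Delta$ and rate at most $r[j]$. Conversely, every single-link scheme is realized by an admissible policy in which $\Delta$ equals its distortion and every $r[j]$ equals its rate.

(ii) The infimum in Problem 1 is
$$\inf\Big\{\sum_i\phi^i(\rho^i):\ \rho^i\ge0,\ \sum_i\rho^i\le\min_j\bar r[j]\Big\}.$$

(iii) The minimum in (3) is attained at some $c^s$, and $\mathcal C^\star=V_{-1}$. The following policy is optimal. If its last transmission was in slot $s$ (initially $s=-1$), node $1$ sends $\xi_k$ exactly when the first term in (2) is smaller than the second at $c=c^s$, $z=z_{s,k}$. Relays forward at once. The controller takes $a_k=P_k\xi_k$ if a packet arrives, and $a_k=P_kA^{k-s}\xi_s+c_k^s$ otherwise.

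*Proof.* (i) By Lemma 1(a), the decision $\delta_k[j]$ and the packet content are $\mathcal F_k$-measurable. By Lemma 1(b), $a_k$ is a function of $U$ and the deliveries over hop $j$ up to slot $k$. Let $\alpha_{s,k}$ be this function evaluated on the deliveries up to slot $s$, followed by silence. Then $(\delta_k[j],a_k)$ is a single-link scheme, and Lemma 2 bounds its distortion.

For the converse, node $1$ sends $\nu_{0:k}$ whenever $\delta_k=1$, the relays forward at once, and the controller computes $a_k$.

(ii) Apply (i) to each loop at a hop with the smallest budget.

(iii) Give $\mathbb R^{n_u}\cup\{\infty\}$ the one-point compactification topology. By backward induction and dominated convergence, $\Psi_k^c(z)$ is bounded and continuous in $(c,z)$. So the minimum in (3) is attained.

Since $\sum_j\lambda[j]r[j]\ge\Lambda\min_jr[j]$, part (i) shows that $\mathcal C^\star$ is the infimum of distortion plus $\Lambda$ times rate over single-link schemes. Fix a scheme. On the event that its last transmission before slot $k$ was in slot $s$, put $c_t=\alpha_{s,t}-P_tA^{t-s}\xi_s$. We claim that on this event its expected cost from slot $k$ onward, given $\mathcal F_k$, is at least $\Psi^c_k(z_{s,k})$.

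Use backward induction on $k$. If $\delta_k=1$, the scheme pays at least $\Lambda$. Its next offsets are $\mathcal F_k$-measurable, so its expected later cost is at least $V_k$. If $\delta_k=0$, it pays $\|P_kz_{s,k}-c_k\|^2$, and the induction hypothesis gives the second term in (2). This proves the claim.

Taking $k=0$ gives $\mathcal C^\star\ge V_{-1}$. For the stated policy every step is an equality. ∎

**Remark 1.** The dual function of Problem 1 is $\sum_iV^i_{-1}(\Lambda)-\sum_j\lambda[j]\bar r[j]$. Any maximizer therefore has $\lambda[j]=0$ at every hop whose budget is not the smallest. At such a hop, comparing a mismatch with the local multiplier alone gives no reason to remain silent.

## VII. Accumulated Value of Information-Based Scheduling

The recursion (2)–(3) involves functions of $n$ variables, and it does not cover erasures. We now give closed-form policies.

### A. Gated Policies

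Node $j$ keeps an estimate $\hat\xi_k[j]$, which is the content of its packets. We set $\hat\xi_{-1}[j]=0$, $\hat\xi_k[1]=\xi_k$, and
$$\hat\xi_k[j+1]=\begin{cases}\hat\xi_k[j],&\delta_k[j]\,\omega_k[j]=1,\\ A\hat\xi_{k-1}[j+1],&\text{otherwise.}\end{cases}$$
The controller takes $a_k=P_k\hat\xi_k[L+1]$. Equivalently,
$$u_{k+D}=-F_{k+D}\big(x^u_{k+D}+A^D\hat\xi_k[L+1]\big).$$
Define weights by $G_k[L+1]=P_k^\top P_k$, $G_H[j]=0$, and
$$G_k[j]=p[j]\,G_k[j+1]+(1-p[j])\,A^\top G_{k+1}[j]A . \tag{4}$$
The mismatch at hop $j$ and its holding cost are
$$m_k[j]=\hat\xi_k[j]-A\hat\xi_{k-1}[j+1],\qquad h_k[j]=\|m_k[j]\|^2_{G_k[j]} .$$

A *gated policy* selects hops $1=j_1<\dots<j_K$, called *gates*, with thresholds $\theta[j_g]>0$. A gate $j$ whose last attempt was in slot $s$ (initially $s=-1$) attempts in slot $k$ exactly when
$$\mathbf{adVoI}_k[j]:=\theta[j]-\sum_{t=s+1}^kh_t[j]<0 . \tag{5}$$
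Every other hop attempts whenever it holds a packet that it has not yet delivered. A newer packet replaces an older one.

For lossless links with unit delays, $G_k[j]=(A^L)^\top\Gamma_{k+L}A^L$, and the mismatch used in [1] at time $k+j-1$ is $A^{j-1}m_k[j]$. The dVoI of [1] is thus $\lambda[j]-h_k[j]$. It makes every hop a gate and keeps only the last term of the sum in (5).

### B. Lossless Links

**Theorem 2 (Factor of Two).** Suppose that the network is lossless. Let hop $1$ be the only gate, with threshold $\theta>0$. Let $\Delta_\theta$ be the resulting excess cost and $r_\theta$ the common rate of the hops. For every admissible policy $\pi$ and every hop $j$,
$$\max\{\Delta_\theta,\ \theta r_\theta\}\le\Delta^\pi+\theta\,r^\pi[j]. \tag{6}$$
In particular, $\theta=\Lambda$ gives $\mathcal C\le2\,\mathcal C^\star$. It also gives $\mathcal C\le\Lambda H$, the cost of transmitting in every slot.

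We use Anderson's inequality [19] in the following form. If $X$ is a centered Gaussian vector and $c$ is deterministic, then $\mathbb P(\|X-c\|^2>x)\ge\mathbb P(\|X\|^2>x)$ for all $x$.

*Proof.* For a slot $s\ge-1$ and finite offsets $c$, put
$$S^c_{s,t}=\sum_{k=s+1}^t\|P_kz_{s,k}-c_k\|^2 .$$
Let $\tau_s^c$ be the first $t<H$ with $S^c_{s,t}>\theta$, or $H$ if there is none. Define $\Phi_H=\Phi_{H-1}=0$ and
$$\Phi_s=\mathbb E\big[\min\{\theta,S^0_{s,H-1}\}+\Phi_{\tau_s^0}\big].$$
Thus $\Phi_{-1}$ equals $\theta r_\theta$ plus the expected distortion of the rule after its last transmission. The distortion accumulated before each transmission is at most $\theta$. Therefore
$$\max\{\Delta_\theta,\theta r_\theta\}\le\Phi_{-1}. \tag{7}$$

*Offsets cannot lower the potential.* Suppose that $\Phi_{s+1}\ge\dots\ge\Phi_H$. We have
$$\min\{\theta,S^c_{s,H-1}\}+\Phi_{\tau^c_s}=\int_0^\theta\mathbf 1\{S^c_{s,H-1}>x\}\,dx+\sum_{t=s+1}^{H-1}(\Phi_t-\Phi_{t+1})\mathbf 1\{S^c_{s,t}>\theta\}.$$
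All coefficients are nonnegative. Applying Anderson's inequality to the vectors $(P_kz_{s,k})_{s<k\le t}$ gives, for every deterministic $c$,
$$\mathbb E\big[\min\{\theta,S^c_{s,H-1}\}+\Phi_{\tau^c_s}\big]\ge\Phi_s . \tag{8}$$

*The potential is nonincreasing.* Suppose that $s\ge0$ and $\Phi_s\ge\dots\ge\Phi_H$. Condition on $\zeta_s$ and take $c_k=-P_kA^{k-s}\zeta_s$. Then $S^0_{s-1,t}\ge S^c_{s,t}$, so $s\le\tau^0_{s-1}\le\tau^c_s$. By (8), $\Phi_{s-1}\ge\Phi_s$. Backward induction now shows that $\Phi$ is nonincreasing and that (8) holds for every $s$.

*The potential is a lower bound.* Take any single-link scheme and charge it $\theta$ per transmission. We claim that its expected cost after slot $s$, given $\mathcal F_s$, is at least $\Phi_s$. This is trivial for $s\ge H-1$, and we use backward induction.

Until its next transmission after slot $s$, the scheme uses $a_k=P_kA^{k-s}\xi_s+c_k$ with $\mathcal F_s$-measurable offsets $c$. This holds whether or not it transmitted in slot $s$. Let $\eta$ be the earlier of that next transmission and $\tau_s^c$.

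In slots $s+1,\dots,\min\{\eta,H-1\}$ the scheme pays at least $\min\{\theta,S^c_{s,H-1}\}$. Indeed, it transmits, or accumulates distortion above $\theta$, or stays silent to the end. By the induction hypothesis, its expected cost after the stopping time $\eta$ is at least $\Phi_\eta\ge\Phi_{\tau^c_s}$. The later innovations are independent of $\mathcal F_s$, so (8) proves the claim.

The case $s=-1$, Theorem 1(i) and (7) give (6). With $\theta=\Lambda$ and $j$ minimizing $r^\pi[j]$, we get $\mathcal C\le2\,\mathcal C^\pi$.

Finally, with $\theta=\Lambda$, each transmission costs $\Lambda$ and each silent slot costs at most $\Lambda$. Hence $\mathcal C\le\Lambda H$. ∎

**Remark 2.** Inequality (6) also applies to Problem 1. Suppose that some policy has total excess cost $\bar\Delta>0$ and total rate $\rho>0$ on some hop. For $\varepsilon>0$, give all loops the threshold $\theta=\bar\Delta/(\varepsilon\rho)$ and sum (6). The total rate on every hop is then at most $(1+\varepsilon)\rho$, and the total excess cost is at most $(1+1/\varepsilon)\bar\Delta$.

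### C. Lossy Links

With erasures, the weights (4) vary along the line, so it matters where an estimate waits. We therefore use several gates.

Split the slots of a gate into *phases*, each ending with an attempt or with slot $H-1$. For gate $j_g$, define
$$\Theta_g=\frac{\theta[j_g]}{p[j_g]},\qquad Y_g=\mathbb E\sum_{\text{phases}}\min\Big\{\theta[j_g],\sum_{k\in\text{phase}}h_k[j_g]\Big\}.$$

**Lemma 3.** Every gated policy has the following properties.

(a) $\Delta\le\sum_gY_g$, and $\Theta_g\,p[j_g]\,r[j_g]\le Y_g$ for every $g$.

(b) For every admissible policy $\pi$, every $g$ and every hop $l\le j_g$,
$$Y_g\le\Delta^\pi+2(g+1)\,\Theta_g\,p[l]\,r^\pi[l].$$

The proof is in the Appendix. The coefficient in (b) depends on the number of gates, and not on the number of hops.

**Theorem 3 (Distributed Scheduling with Erasures).** Let $p[j]\in(0,1]$ and $\lambda[j]>0$ for all $j$. Put $\mu[j]=\lambda[j]/p[j]$ and $\Lambda_j=\mu[1]+\dots+\mu[j]$.

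(i) Take $j_1=1$, and let $j_{g+1}$ be the first hop $j$ with $\Lambda_j>2\Lambda_{j_g}$, as long as one exists. Take $\theta[j_g]=p[j_g]\Lambda_{j_g}$. Then
$$\mathcal C\le12(K+1)\,\mathcal C^\star,\qquad K\le\min\{L,\ 1+\log_2(\Lambda_L/\Lambda_1)\}.$$
If all $\mu[j]$ are equal, the factor is at most $12(2+\log_2L)$.

(ii) If every hop is a gate and $\theta[j]=\lambda[j]$, then $\mathcal C\le4(L+1)\,\mathcal C^\star$.

*Proof.* (i) Here $\Theta_g=\Lambda_{j_g}$. This quantity more than doubles from one gate to the next, which gives the bound on $K$.

Put $j_0=0$ and $j_{K+1}=L+1$. A hop that is not a gate delivers no more packets than it receives. So $p[l]r[l]\le p[j_g]r[j_g]$ for $j_g\le l<j_{g+1}$. The sum of $\mu[l]$ over these hops is at most $2\Theta_g$. By Lemma 3(a), their communication cost is at most $2Y_g$. Hence
$$\mathcal C\le3\sum_gY_g .$$

Now fix an admissible $\pi$. The sum of $\mu[l]$ over $j_{g-1}<l\le j_g$ is at least $\Theta_g/2$. Apply Lemma 3(b) at the hop in this range that minimizes $p[l]r^\pi[l]$. This gives
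$$Y_g\le\Delta^\pi+4(g+1)\sum_{j_{g-1}<l\le j_g}\lambda[l]r^\pi[l].$$
The ranges are disjoint, so
$$\mathcal C\le3K\Delta^\pi+12(K+1)\sum_l\lambda[l]r^\pi[l]\le12(K+1)\,\mathcal C^\pi .$$

(ii) Here $\Theta_j=\mu[j]$, and Lemma 3(a) gives $\mathcal C\le2\sum_jY_j$. Lemma 3(b) with $l=j$ gives $Y_j\le\Delta^\pi+2(j+1)\lambda[j]r^\pi[j]$. Summing over $j$ completes the proof. ∎

## VIII. Information Constraints in Practice

The policies of Theorems 1 and 2 need no feedback channel. The input $u_\tau$ is determined by the packets that the sensor sent up to time $\tau-D$. The sensor can therefore compute the inputs itself, and the unknown-input approximation in [1] is unnecessary for these policies.

With erasures this computation is no longer possible. The policies of Theorem 3 require the sensor to know the past inputs, as the derivation in [1] also assumes. Each scheduler must also learn whether its own attempt succeeded before its next slot. Relays need neither the inputs nor the states of other links.

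The weights (4) are computed offline. After that, a gated policy takes $O(n^2)$ operations per slot at each scheduler. All results on Problem 2 hold loop by loop, so different loops may use different fixed routes.

## IX. Example

**Proposition 1.** Consider lossless networks with unit delays.

(i) For all $L,H\ge1$, the supremum of $\mathcal C/\mathcal C^\star$ for the dVoI policy of [1], over scalar plants and prices, is at least
$$\frac{0.31L+0.19H}{\min\{L,H\}}.$$

(ii) The factor $2$ in Theorem 2 cannot be lowered for that rule. The factor in Theorem 3(ii) cannot be lowered below $0.31L$.

*Proof.* Let $A,B,C,Q,R,\Sigma_w,\Sigma_v$ all equal $I_n$. Let $Q_T=\frac{1+\sqrt5}2I_n$ and $\Omega_0=\sigma^2I_n$. Then $\Gamma_k=I_n$. We can write $\zeta_0=\sigma^2(\sigma^2+1)^{-1/2}\chi$ with $\chi$ standard Gaussian. For $k\ge1$, the covariance of $\zeta_k$ is at most $2I_n$. We let $\sigma\to\infty$.

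(i) Take $n=1$ and $\lambda[j]=\sigma^2$. If $\chi^2>1$, then for large $\sigma$ every hop transmits in slot $0$, at total price $L\sigma^2$. If $\chi^2<1$, then for large $\sigma$ no hop transmits in slots $0,\dots,H-1$, and the distortion divided by $\sigma^2$ tends to $H\chi^2$. By Fatou's lemma,
$$\liminf\mathcal C/\sigma^2\ge L\,\mathbb P(\chi^2>1)+H\,\mathbb E\big[\chi^2\mathbf 1\{\chi^2<1\}\big]\ge0.31L+0.19H .$$
Never transmitting costs $H\sigma^2+O(1)$. Transmitting only in slot $0$ costs $L\sigma^2+O(1)$. This proves (i).

(ii) For $H=1$, the policy of Theorem 3(ii) coincides with the dVoI policy, so (i) applies.

For Theorem 2, take $H=2$ and $\Lambda=(1+\varepsilon)n\sigma^2$ with $0<\varepsilon<1/3$. On the event $|\|\chi\|^2/n-1|<\varepsilon$, for large $\sigma$, the rule waits in slot $0$ and transmits in slot $1$. It then pays at least $2n\sigma^2$. The probability of this event tends to one as $n\to\infty$. Transmitting only in slot $0$ costs at most $\Lambda+2n$. The supremum of the ratio is thus at least $2/(1+\varepsilon)$ for every such $\varepsilon$. ∎

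## X. Conclusion

On a lossless line, the scheduling problem of [1] is a single-link problem with the summed price, and an accumulated dVoI solves it within a factor of two. With independent erasures, link acknowledgments and past inputs at the sensor, the same index at geometrically spaced gates has a logarithmic ratio. We have not determined the exact optimum with erasures. We also do not know whether a local closed-form policy can achieve a constant ratio in that case.

## Appendix: Proof of Lemma 3

Run the gated policy and $\pi$ on the same $(U,\omega,\nu)$. The decisions of the gated policy depend only on $(\omega,\nu)$. Quantities without the superscript $\pi$ refer to the gated policy. We may assume $\Delta^\pi<\infty$.

### Part 1: Tracking the innovations

Think of index $s$ as a token that enters node $1$ in slot $s$. Within a slot, the hops act in the order $1,\dots,L$. A delivery over hop $j$ moves all tokens at node $j$ to node $j+1$. Tokens that are together at some step stay together.

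Let $I_k[j]$ be the set of tokens at node $j$ just before it acts in slot $k$, with $I_{-1}[j]=\emptyset$. Then
$$m_k[j]=\sum_{s\in I_k[j]}A^{k-s}\zeta_s .$$

*Path property.* Fix a node $m$ and a slot $k$, and write $b_l=b_l(m,k)$. No token above $b_1$ reaches node $m$ by slot $k$. The tokens in $[0,b_1]$ that fail to reach it form the disjoint union of the sets $I_{b_l}[l]$, over the gates $l<m$ that are silent in slot $b_l$.

To see this, note that a token reaches node $l+1$ by slot $b_{l+1}$ exactly when it crosses hop $l$ by slot $b_l$. This gives the first assertion. Next, suppose that a token has reached node $l$ by slot $b_l$. Link $l$ is on in that slot. The token therefore fails to cross by then exactly when it lies in $I_{b_l}[l]$ and hop $l$ is silent. Only a gate can be silent while holding a token. Classifying tokens by the first hop at which they fail gives the second assertion.

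*The weights.* For $0\le k\le t$,
$$\mathbb P(\beta_j(t)=k)=\sum_{k'=k}^t\mathbb P(\beta_{j+1}(t)=k')\,p[j](1-p[j])^{k'-k}.$$
It follows that the solution of (4) is
$$G_k[j]=\sum_{t=k}^{H-1}\mathbb P(\beta_j(t)=k)\,(P_tA^{t-k})^\top P_tA^{t-k}.$$

Let $\mathcal G_{k,j}$ be generated by $U$, $\nu$ and the link states at times before $k+D[j]$. The event $\{\beta_j(t)=k\}$ depends only on the states $\omega_{k'}[l]$ with $k'\ge k$ and $l\ge j$. It is thus independent of $\mathcal G_{k,j}$. By Lemma 1(c), $m_k[j]$ is $\mathcal G_{k,j}$-measurable. Hence, for every $\mathcal G_{k,j}$-measurable $X\ge0$,
$$\sum_{t=k}^{H-1}\mathbb E\Big[\mathbf 1\{\beta_j(t)=k\}\,X\,\|P_tA^{t-k}m_k[j]\|^2\Big]=\mathbb E\big[Xh_k[j]\big]. \tag{9}$$

### Part 2: Sign reversal

Let $\mathcal R_{k,j}$ replace $\nu_s$ by $-\nu_s$ for all $s\in I_k[j]$, leaving $U$, $\omega$ and the other innovations unchanged.

Since tokens stay together, each set $I_{k'}[l]$ with $k'\le k$ and $l\le j$ is contained in $I_k[j]$ or disjoint from it. By induction over the steps, the reversal either negates or preserves each corresponding mismatch. It therefore preserves all holding costs, decisions and token sets at hops $1,\dots,j$ up to slot $k$.

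In particular, $\mathcal R_{k,j}$ preserves $I_k[j]$ and negates $m_k[j]$. On each invariant event $\{I_k[j]=I\}$ it is a fixed sign change of independent symmetric vectors. So $\mathcal R_{k,j}$ is a measure-preserving involution.

### Part 3: Proof of (a)

By the path property, $e_t=\|\sum_gX_{t,g}\|^2$, where
$$X_{t,g}=(1-\delta_k[j_g])\,P_tA^{t-k}m_k[j_g]\quad\text{at }k=\beta_{j_g}(t).$$
We take $X_{t,g}=0$ if this slot is $-1$.

Fix $\omega$ and $g<g'$, and suppose that $k=\beta_{j_g}(t)\ge0$. The vector $X_{t,g'}$ is determined by the deliveries over hop $j_g$ up to slot $k$. If $\delta_k[j_g]=0$, these deliveries contain no token of $I_k[j_g]$, and $\mathcal R_{k,j_g}$ leaves them unchanged. The reversal therefore negates $X_{t,g}^\top X_{t,g'}$, so this product has mean zero.

Lemma 2 and (9) now give
$$\Delta=\sum_g\sum_k\mathbb E\big[(1-\delta_k[j_g])\,h_k[j_g]\big].$$
The holding costs in the silent slots of a phase sum to at most $\theta[j_g]$. Hence $\Delta\le\sum_gY_g$. Each phase that ends with an attempt contributes exactly $\theta[j_g]$ to the sum defining $Y_g$. Hence $\theta[j_g]r[j_g]\le Y_g$.

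### Part 4: Comparison with an arbitrary policy

Fix $g$ and $l\le j:=j_g$. Write $\theta=\theta[j]$, $h_k=h_k[j]$ and $\mathcal R=\mathcal R_{k,j}$.

Let $\hat h_k$ be the increment in slot $k$ of the running sum of the current phase, truncated at $\theta$. Then
$$0\le\hat h_k\le\min\{h_k,\theta\},\qquad Y_g=\mathbb E\sum_k\hat h_k .$$
Put $\kappa_k=\hat h_k/h_k$, with $\kappa_k=0$ if $h_k=0$. By Part 2, $\kappa_k\in[0,1]$ is invariant under $\mathcal R$.

Say that a delivery of $\pi$ over hop $l$ in slot $k'$ *overtakes* slot $k$ if $I_k[j]\neq\emptyset$ and the following hold:

- $k'\le b_l(j,k)$, with $k'<k$ in the case $l=j$;
- $b_1(l,k')\ge\min I_k[j]$.

Let $O_k$ be the event that some delivery overtakes slot $k$. Put
$$E_k=\begin{cases}O_k,&l<j,\\ O_k\cup\{\delta^\pi_k[j]=1\},&l=j.\end{cases}$$
By Lemma 1(c), $O_k$, $E_k$ and $\kappa_k$ are $\mathcal G_{k,j}$-measurable.

Consider an outcome with $\beta_j(t)=k$ and $I_k[j]\ne\emptyset$, such that neither it nor its image under $\mathcal R$ lies in $E_k$. We compare the deliveries of $\pi$ over hop $l$ in the two outcomes, in slots $k'\le\beta_l(t)=b_l(j,k)$.

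- If $b_1(l,k')<\min I_k[j]$, node $l$ has the same information in both outcomes, by Lemma 1(a).
- In all remaining slots, neither outcome has a delivery, by the definition of $E_k$.

By Lemma 1(b), $a_t^\pi$ is therefore the same in both outcomes.

On the other hand, $I_k[j]\subseteq[0,\beta_1(t)]$ by the path property. So the target $P_tA^{t-\beta_1(t)}\xi_{\beta_1(t)}$ in (1) changes by $-2q$, where $q=P_tA^{t-k}m_k[j]$. The parallelogram law gives
$$e_t^\pi+e_t^\pi\circ\mathcal R\ge2\|q\|^2 .$$
Consequently, on the whole event $\{\beta_j(t)=k\}$,
$$\kappa_k\|q\|^2\le\tfrac12\big(e_t^\pi+e_t^\pi\circ\mathcal R\big)+\kappa_k\|q\|^2\big(\mathbf 1_{E_k}+\mathbf 1_{E_k}\circ\mathcal R\big).$$

Both this event and $\kappa_k\|q\|^2$ are invariant under $\mathcal R$. Take expectations over the event and use that $\mathcal R$ preserves the measure. Then sum over $t$ and $k$. For fixed $t$, the events $\{\beta_j(t)=k\}$ are disjoint. By (9) and Lemma 2,
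$$Y_g\le\Delta^\pi+2\,\mathbb E\sum_k\hat h_k\mathbf 1_{E_k}. \tag{10}$$

### Part 5: Counting overtaken cycles

Split the slots of gate $j$ into *cycles*, each ending with a delivery of the gated policy over hop $j$ or with slot $H-1$. Within a cycle, $\min I_k[j]$ is constant once the set is nonempty, and $b_l(j,k)$ is nondecreasing. Once $O_k$ holds, it therefore holds to the end of the cycle. Call such a cycle *overtaken*, and let $Z$ be the number of overtaken cycles.

A phase that contains an overtaken slot contributes at most $\theta$ to $\sum_k\hat h_k$. Either it ends with an attempt in an overtaken slot, or it is a final phase with no attempt.

Since $\omega_k[j]$ is independent of $\mathcal G_{k,j}$,
$$\theta\,\mathbb E\sum_k\delta_k[j]\mathbf 1_{O_k}=\Theta_g\,\mathbb E\sum_k\delta_k[j]\,\omega_k[j]\mathbf 1_{O_k}.$$
The sum on the right counts the overtaken cycles that end with a delivery. A final overtaken phase with no attempt lies in one further overtaken cycle, and $\theta\le\Theta_g$. Thus
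$$\mathbb E\sum_k\hat h_k\mathbf 1_{O_k}\le\Theta_g\,\mathbb EZ . \tag{11}$$

We claim that one delivery of $\pi$ overtakes slots in at most $g$ cycles. Let the delivery occur in slot $k'$, and let $k_0$ be the first slot that it overtakes. If it overtakes slot $k\ge k_0$, the token $s=\min I_k[j]$ satisfies
$$s\le b_1(l,k')\le b_1(j,k_0).$$
This token has not crossed hop $j$ before slot $k_0$. By the path property, it lies in one of the $g$ sets
$$I_{b_{j_f}(j,k_0)}[j_f],\qquad f=1,\dots,g .$$
The tokens of each set stay together, so node $j$ holds them during at most one cycle. This proves the claim, and gives
$$\mathbb EZ\le g\,p[l]\,r^\pi[l]. \tag{12}$$

Finally, if $l=j$, the additional slots in $E_k$ contribute at most
$$\mathbb E\sum_k\hat h_k\,\delta^\pi_k[j]\le\theta\,r^\pi[j]=\Theta_g\,p[j]\,r^\pi[j].$$
Substituting this bound, (11) and (12) into (10) proves (b). ∎
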